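# The Waiting-Time Profile of Large Priority-Aware Mesh NoCs under Bursty Uniform Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latency models for networks-on-chip (NoCs) with priority arbitration rely on decompositions that have no error guarantee. We derive an asymptotic closed form with a proved error. Consider an $n\times n$ mesh with Y-X routing, priority for flits going straight, and one unbounded FIFO queue per output port. Let it carry uniform generalized geometric traffic of fixed burstiness at bisection load $1-\varepsilon$, where $1/n\le\varepsilon\le1/2$. For the queue $nv/2$ hops before the bisection, the formula for the mean wait is $\sigma^2v^+/(\varepsilon+v^2)^2$, with $\sigma^2$ an explicit function of the burstiness. Up to $O(n^\eta\varepsilon^{-4/3})$ for any $\eta>0$, it is an upper bound at every queue, and it is accurate on average over every $\lceil n\varepsilon^{2/3}\rceil$ consecutive queues. The exponent $4/3$ cannot be improved in general. When $\varepsilon$ is polynomially small in $n$, we obtain exact leading constants for the worst queue, which waits order $\varepsilon^{-3/2}$, and for the network average, which is of order $\varepsilon^{-1}$.

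## I. Introduction

Many commercial NoCs let flits in transit pass before flits that wait to enter. Designers need the resulting waiting time at each queue, especially under bursty traffic. Mandal et al. [1] estimate it by a maximum entropy decomposition. Their estimates agree well with simulations of small networks, and their errors are largest at the highest loads.

One source of difficulty is the structure that [1] calls *contention at high priority*. Part of the high-priority stream leaves at a router, and only the remainder blocks the local queue. A mesh repeats this structure at every hop, so the stream that blocks one queue has been shaped by all earlier queues.

We analyze the whole chain near saturation. Let $\lambda_i$ and $\nu_i$ be the rates at which flits enter and leave a line of routers at router $i$. Let $\rho_i$ be the load of its outgoing link, and $\sigma_i^2$ the variance of the traffic generated per cycle for that link. Our formula for the mean wait is

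$$
\widehat w_i=\frac{\sigma_i^2}{2(1-\rho_{i-1})(1-\rho_i)}\left(1-\frac{\nu_i}{\lambda_i}\right)^{+}. \tag{1}
$$

The first factor has the form of Cobham's classical priority formula [4]. The second accounts for the exits. To leading order, flits wait only where the load is both high and rising. In particular, the longest wait does not occur at the most loaded link.

The contributions are listed below. They assume one unbounded queue per output port and peak load $1-\varepsilon$ with $1/n\le\varepsilon\le 1/2$. They are informative when $\varepsilon\le n^{-\alpha}$ for some fixed $\alpha>0$.

- For a line with any smooth, positive traffic matrix and one nondegenerate bottleneck, we prove (1) with error $O(n^\eta\varepsilon^{-4/3})$. The upper bound holds at each router, and the two-sided bound holds on average over short blocks (Theorem 1).
- For both dimensions of a mesh under bursty uniform traffic, we find the waiting-time profile, the position and wait of the worst queue, and the network average, with exact leading constants (Theorem 2).
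- We show that the error exponent $4/3$ is optimal (Theorem 3).

## II. Related Work

Analytical models of priority-aware NoCs [1]–[3] approximate the interaction between queues and are validated by simulation. Exact mean waits are known for a single priority server [4], [5] and for trees in which all traffic merges toward one exit [6]. Neither setting has traffic leaving along the way.

Rigorous work on meshes has treated other service rules. Harchol and Black [7] assume random link times that give a Jackson network. Mitzenmacher [8] bounds the average FIFO delay within a constant factor at high load. Kahale and Leighton [9] study farthest-first scheduling. For transit priority, Coffman, Kahale and Leighton [10] determine the order of the wait on a large ring with geometric route lengths at fixed load. Bradley [11] solves rings whose routes have at most two hops, and Storm et al. [12] find the stability condition of a ring. We know of no earlier per-queue asymptotics for a mesh with transit priority near saturation.

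Several of our tools come from elsewhere. Backward paths are standard for queues in series [13]. We cut staircases into rectangles as Bender, Kuszmaul and Kuszmaul [14] do. They showed that deletions break up clusters in linear probing, which resembles the effect of exits here. Sharp staircase bounds appear in [15], [16], and our comparison system is a form of greedy up-right matching [17]. The new steps are the reduction of a link to an isolated queue and an exchangeability argument that extracts the wait at a single router.

## III. Background and Overview

**Network model:** A *line* has routers $1,\dots,n$. Link $i$ carries one flit per cycle from router $i$ to router $i+1$. Flits leave at their destinations without blocking, and flits that continue are never delayed. New flits join an unbounded FIFO queue, with ties ordered independently of destinations. The head of the queue is sent whenever no continuing flit needs the link.

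We measure time in *slots*: slot $\tau$ passes router $j$ in cycle $\tau+j$. For a sequence $Y$ and a set $J$, we write $Y(J)$ for the sum over $J$, and $\bar Y=Y-\mathbb EY$.

**Error notation:** We write $Y\prec y$, or $Y=O_\prec(y)$, if $\|Y\|_p\le C_{p,\eta}n^\eta y$ for all $p\ge1$ and $\eta>0$. Constants depend only on those in the assumptions below. The relation is preserved by products and by maxima of polynomially many variables.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. If $Y\prec y$, then $|Y|\le n^\delta y$ w.o.p. for each $\delta>0$. By Cauchy–Schwarz, the failure event contributes $O(n^{-D})$ to each moment of a variable that is $\prec n^C$. We discard such contributions without comment.

**Traffic assumptions:** A *packet* is a group of flits with a common destination. Its flits are queued and sent individually.

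**(A1)** The routers are fed by independent copies of one stream. The stream generates packets in an i.i.d. manner from slot to slot. The number $N$ of flits generated in a slot has mean $\lambda\ge c/n$, and $\mathbb EN^p\le C_p/n$ for all $p\ge1$. Flits may reach the router late, with delays that are a stationary function of i.i.d. randomness. The number $Z(\tau)$ of late flits after slot $\tau$ satisfies $Z\prec1$ and $\mathbb EZ\prec1/(n\varepsilon)$.

**(A2)** Independently of everything else, a packet at router $j$ has destination $k>j$ with probability $P_{jk}$. With the remaining probability it does not use the line. We assume

$$
c/n\le P_{jk}\le C/n,\qquad |P_{jk}-P_{j'k'}|\le C(|j-j'|+|k-k'|)/n^2 .
$$

**(A3)** In the notation of Table I, there is a link $b$ such that $g_i\ge c(b-i)/n^2$ for $i\le b$, and $g_i\le0$ for $i>b$. Its slack $\varepsilon=\varepsilon_b$ lies in $[1/n,1/2]$.

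**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\lambda_i=\lambda\sum_{k>i}P_{ik}$ | Entry rate at router $i$ |
| $\nu_i=\lambda\sum_{j<i}P_{ji}$ | Exit rate at router $i$ |
| $\rho_i$, $\varepsilon_i=1-\rho_i$ | Load and slack of link $i$, with $\rho_0=0$ |
| $g_i=\lambda_i-\nu_i=\rho_i-\rho_{i-1}$ | Load increment |
| $A_i(\tau)$ | Flits joining queue $i$ in slot $\tau$ |
| $D_i(\tau)$ | Flits for destination $i$ joining any queue in slot $\tau$ |
| $X_i=\sum_{l\le i}(A_l-D_l)$ | Arriving flits that need link $i$ |
| $Q_i(\tau)$ | Length of queue $i$ after slot $\tau$ |
| $W_i(\tau)$ | Waiting flits that need link $i$, with $W_0=0$ |
| $w_i=\mathbb EQ_i/\lambda_i$ | Mean wait in queue $i$, for $i<n$ |
| $\ell=\varepsilon^{2/3}$, $m=\lceil n\ell\rceil$, $\Delta=\varepsilon^{-2/3}$ | Block scales and backlog error |

A generalized geometric (GGeo) source with burst probability $p_b$ [1] emits at most one burst per cycle. The burst size is geometric with mean $B=1/(1-p_b)$, so $\mathbb EN^2=\lambda(2B-1)$. For fixed $p_b$ and $\lambda$ of order $1/n$, it satisfies (A1) with $Z=0$. Lateness is allowed in (A1) so that we can treat the second dimension of a mesh.

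Let $X_i'(\tau)$ count the flits *generated* in slot $\tau$ that need link $i$, and set $\sigma_i^2=\operatorname{Var}X'_i(0)$. Let $\beta$ be the expected sum of squared packet sizes generated by one stream in one slot. With $\pi_{ji}=\sum_{k>i}P_{jk}$,

$$
\sigma_i^2=\sum_{j\le i}\left[\pi_{ji}(1-\pi_{ji})\beta+\pi_{ji}^2\operatorname{Var}N\right]. \tag{2}
$$

Router $i$ is offered free slots at rate $\varepsilon_i+\lambda_i>\lambda_i$. Applying Loynes' theorem [18] router by router gives a unique stationary regime, in which every queue empties infinitely often. We work in this regime.

**Theorem 1.** *Assume (A1)–(A3), and define $\widehat w_i$ by (1).*

*(a) Every router satisfies $w_i\le\widehat w_i+O_\prec(\varepsilon^{-4/3})$.*

*(b) Every block $\mathcal B$ of $m$ consecutive queues satisfies $\frac1m\sum_{i\in\mathcal B}|w_i-\widehat w_i|\prec\varepsilon^{-4/3}$.*

## IV. Derivation of the Analytical Model

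We first record some consequences of the assumptions. By (A1), (A2) and (2),

$$
|g_i-g_{i-1}|\le C/n^2,\qquad |\sigma_i^2-\sigma_{i-1}^2|\le C/n,\qquad \rho_i\le C\min(i,n-i)/n .
$$

Hence every link with load at least $1/2$ lies in $[cn,(1-c)n]$. Summing (A3), and using $g_{b+1}\le0$ and $\varepsilon\ge1/n$, gives

$$
\varepsilon_j-\varepsilon_i\ge c\,\frac{(i-j)^2-1}{n^2},\qquad 0\le ng_i\le C\sqrt{\varepsilon_i}\qquad(j\le i\le b). \tag{3}
$$

### A. Traffic fluctuations on staircases

A *box* is the product of an interval of routers and an interval of slots. A *staircase* in a box is a subset of the form $\{(l,\tau):l\le\gamma(\tau)\}$ with $\gamma$ nondecreasing. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Select each packet independently, with a probability that depends only on its source. The number $Y$ of selected flits arriving in a given interval of $t$ slots satisfies $\|\bar Y\|_p\le C_{p,\eta}(nt)^\eta(1+\sqrt{\mathbb EY})$.*

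**Lemma 2.** *Give each cell $(l,\tau)$ of a box a weight $q(\tau)$, and let $\mu$ be the total weight. Let $Y(l,\tau)\ge0$ and $0\le y(l,\tau)\le q(\tau)$. Suppose that $M\ge1$ and that each sub-box $K$, of weight $\mu_K$, satisfies $|(Y-y)(K)|\le M(1+\sqrt{\mu_K})$. Then each staircase $S$ in the box satisfies*

$$
|(Y-y)(S)|\le CM(1+\sqrt\mu)\log(2+\mu).
$$

Let $M_T\ge1$ be the least number such that

$$
|\bar A(S)|+|\bar D(S)|\le M_T\big(1+\sqrt{dt/n}\big) \tag{4}
$$

for every staircase $S$ in every box of $d$ routers and $t$ slots within $(-T,0]$. There are at most $n^2T^2$ boxes, so Lemmas 1 and 2 give $\|M_T\|_p\le C_{p,\eta}(nT)^\eta$. Summing over dyadic $T$ shows that $M^*=\sup_{T\ge1}M_T/(nT)^\eta$ has bounded moments for each $\eta>0$.

Consequently, for any random integer $u\ge0$,

$$
\varepsilon u\le2M_u(1+\sqrt u)\quad\text{implies}\quad u\prec\varepsilon^{-2}\ \text{ and }\ M_u\prec1. \tag{5}
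$$

Indeed, the hypothesis gives $u^{1/2-\eta}\le4M^*n^\eta/\varepsilon$, and $1/\varepsilon\le n$.

### B. Reduction of a link to an isolated queue

Fix a link $i$ and define its *backward path*. Put $s_{i+1}=0$. For $j=i,\dots,1$, let $s_j$ be the last slot $\tau\le s_{j+1}$ with $Q_j(\tau)=0$. Put $\gamma(\tau)=j$ on $(s_j,s_{j+1}]$, and let $L=-s_1$.

Link $j$ is busy throughout $(s_j,s_{j+1}]$, so $W_j$ changes by $X_j(\tau)-1$ in each of these slots. Also $W_j\le W_{j-1}+Q_j$, so $W_j(s_j)\le W_{j-1}(s_j)$. Adding these relations gives

$$
0\le W_i(0)\le\sum_{-L<\tau\le0}\big(X_{\gamma(\tau)}(\tau)-1\big). \tag{6}
$$

**Lemma 3.** *For every link $i$, we have $L\prec\varepsilon^{-2}$, $M_L\prec1$ and $W_i\prec\varepsilon^{-1}$. Moreover, $|s_i|\prec1/(\varepsilon\varepsilon_i)$ and $w_i\prec1/(\varepsilon\varepsilon_i)$.*

*Proof.* Write $X_j-1=\bar X_j-\varepsilon_j$ in (6). The centered terms sum to $(\bar A-\bar D)(S)$ for a staircase $S$. Thus

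$$
0\le W_i(0)\le M_L(1+\sqrt L)-\varepsilon L,
$$

and (5) gives the first three claims.

Since link $i$ is busy on $(s_i,0]$,

$$
\varepsilon_i|s_i|\le W_i(s_i)+\bar X_i(s_i,0]\prec\varepsilon^{-1}.
$$

Here $W_i(s_i)$ is bounded w.o.p. by the maximum of $W_i$ over the last $n^3$ slots. Finally, $Q_i(0)\le A_i(s_i,0]$, which w.o.p. is at most the number of arrivals in the last $n^\delta/(\varepsilon\varepsilon_i)$ slots. Take expectations and divide by $\lambda_i\ge c/n^2$. ∎

If all flits that need link $i$ queued directly at that link, its backlog would be

$$
R_i=\max_{u\ge0}\big(X_i(-u,0]-u\big).
$$

Up to the bottleneck, the actual backlog is close to this value.

**Lemma 4.** *For $i\le b$,*

$$
R_i\le W_i(0)\le X_i(-L,0]-L+O_\prec(\Delta)\le R_i+O_\prec(\Delta).
$$

*Proof.* The first inequality holds because the link serves at most one flit per slot. The last follows from the definition of $R_i$. By (6), it remains to bound $\sum_\tau(X_{\gamma(\tau)}-X_i)(\tau)$ from above.

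For $d=1,2,4,\dots$, the slots with $d\le i-\gamma(\tau)<2d$ form an interval, of some length $t\le L$. On it, the centered sum runs over the complement of a staircase in a box of at most $2d$ routers. By (3) and (4), the interval contributes at most

$$
2M_L\big(1+\sqrt{2dt/n}\big)-c\,(d^2-1)t/n^2 .
$$

With $y=\sqrt{dt/n}$, the two leading terms are $CM_Ly-cy^4/t\le CM_L^{4/3}t^{1/3}$. There are $O(\log n)$ intervals. By Lemma 3, their total is $O_\prec(\varepsilon^{-2/3})$. ∎

Isolated queues obey Kingman's formula, in the following form proved in Appendix B.

**Lemma 5.** *For every link $k$ and $\varepsilon/2\le a\le1$,*

$$
\Phi_k(a):=\mathbb E\max_{u\ge0}\big(\bar X_k(-u,0]-au\big)=\frac{\sigma_k^2}{2a}+O_\prec(\varepsilon^{-1/2}).
$$

Lemmas 4 and 5 give

$$
\mathbb EW_i=\frac{\sigma_i^2}{2\varepsilon_i}+O_\prec(\Delta),\qquad 0\le i\le b. \tag{7}
$$

### C. Contention at high priority: proof of Theorem 1(a)

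The error in (7) is too large to take differences between neighboring links. We instead compare router $i$ with the last of $m$ exchangeable routers.

If $\varepsilon_i$ exceeds a small constant, Lemma 3 already proves the claim. Otherwise $\varepsilon$ is small, and both $i$ and $k=i-m$ lie in $[cn,(1-c)n]$. In particular $\lambda_i\ge c/n$. Call routers $k+1,\dots,i$ the *block*. Fix $0<\delta<1/2$, and put

$$
T=\lceil n^\delta\varepsilon^{-2}\rceil,\qquad\Delta'=n^\delta\Delta .
$$

Any quantity that is $\prec\sqrt{\ell T}$ is at most $\Delta'$ w.o.p.

**The comparison system:** Let $\lambda^*$ be the largest entry rate in the block. At each router $l$ of the block, admit extra packets of its stream at random, so that every packet is admitted with probability $\lambda^*/\lambda$. This gives arrival processes $A_l^*\ge A_l$ that are i.i.d. in $l$.

For $j\le k$, let $P_j^*$ be the minimum of $P_{jl}$ over the block. *Mark* a packet from $j$ to a block router $l$ with probability $P_j^*/P_{jl}$. The destination of a marked packet is then uniform on the block. Put $\nu^*=\lambda\sum_{j\le k}P^*_j$. By (A2),

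$$
\lambda^*-\nu^*=g_i+O(\ell/n). \tag{8}
$$

Let $F_l(\tau)=1$ if slot $\tau$ on link $k$ carries a marked flit for router $l$, and $F_l(\tau)=0$ otherwise. The comparison system consists of the block with arrivals $A^*_l$. Every slot enters it busy, and is freed at router $l$ only if $F_l(\tau)=1$. The first router that can use a free slot takes it, and the slot then stays busy to the end of the block. Denote the queue lengths by $Q_l^*$.

Let $\mathcal G$ be the σ-field that records the streams of routers $1,\dots,k$, the marks, which packets use link $k$, and the destinations that are at most $k$. It determines all movements of flits up to link $k$. Given $\mathcal G$, the marked packets have independent uniform destinations. Hence the pairs $(A_l^*,F_l)$ are conditionally exchangeable in $l$.

We start the comparison system empty after slot $-H$. The horizon $H\in[0,T]$ is $\mathcal G$-measurable and will be chosen in Step 4.

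**Step 1: if $H\ge L$, then $Q_i(0)\le Q_i^*(0)$.** A router is monotone in the following sense. Give it a longer initial queue, more arrivals and a subset of its free slots. Then its queue stays at least as long, and it passes on a subset of the free slots that it passed on before.

We claim that after slot $s_l$, every slot offered to router $l$ in the comparison system is also offered to it in the real line. If $F_l(\tau)=1$, a real flit exits at $l$, so this is true of slot $\tau$. Any other offered slot was passed on by router $l-1$ of the block. By induction the claim holds at $l-1$, and $Q_{l-1}(s_{l-1})=0$ with $-H\le s_{l-1}\le s_l$. Monotonicity shows that the real router $l-1$ also passed on that slot. This proves the claim. Monotonicity at router $i$, starting from slot $s_i$, completes the step.

**Step 2: the last comparison queue is the shortest in mean.** Fix $l$ in the block. Delete the first $i-l$ routers, and let all slots enter the remaining routers busy. By monotonicity, this can only increase $Q_i^*(0)$. By exchangeability, the increased queue has the conditional law of $Q_l^*(0)$. Therefore

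$$
\mathbb EQ_i^*(0)\le\frac1m\sum_{l=k+1}^i\mathbb EQ_l^*(0). \tag{9}
$$

**Step 3: the total comparison backlog.** Put $U_l=\sum_{k<j\le l}Q_j^*$. If $Q_l^*(\tau)>0$, the slot leaves router $l$ busy, so $U_l$ changes by $\sum_{k<j\le l}(A_j^*-F_j)(\tau)$ in that slot. If $Q_l^*(\tau)=0$, then $U_l(\tau)=U_{l-1}(\tau)$. Following the backward path of the comparison system gives

$$
U_i(0)=A^*(S)-F(S)
$$

for a staircase $S$ in $(k,i]\times(-H,0]$.

We estimate both terms uniformly over all staircases in $(k,i]\times(-T,0]$. Lemmas 1 and 2 give $A^*(S)=\lambda^*|S|+O_\prec(\sqrt{\ell T})$.

For the second term, let $f(\tau)=\sum_lF_l(\tau)$, which is $\mathcal G$-measurable. On an interval $J$, the count $f(J)$ equals the marked arrivals minus the change in the marked backlog. Given the movements up to link $k$, each packet that needs this link is marked independently with probability $O(\ell)$. By Lemma 3 and the selection bound (14) of Appendix A, the marked backlog is $\prec1+\ell/\varepsilon\le C\Delta$. Lemma 1 now gives

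$$
\max_{J\subset(-T,0]}\big|f(J)-m\nu^*|J|\big|\prec\sqrt{\ell T}. \tag{10}
$$

Next condition on $\mathcal G$ and apply Lemma 2 to $F$, with $y=q=f(\tau)/m$. By (14), its hypothesis holds with $M\prec1$. By (10), the total weight is $\prec\ell T$. If $\gamma_S(\tau)\in[k,i]$ is the boundary of $S$, then

$$
F(S)=\sum_\tau f(\tau)\frac{\gamma_S(\tau)-k}{m}+O_\prec(\sqrt{\ell T})=\nu^*|S|+O_\prec(\sqrt{\ell T}).
$$

The second equality follows from (10) by summation by parts, since $(\gamma_S-k)/m$ is monotone with values in $[0,1]$.

We have $|S|\le mH$. Combining these estimates with (8) and (9) gives

$$
\mathbb EQ_i^*(0)\le g_i^+\,\mathbb EH+\frac{C\ell T}{n}+\frac{C\Delta'}{m}\le g_i^+\,\mathbb EH+\frac{Cn^\delta\varepsilon^{-4/3}}{n}.
$$

By Step 1, any choice with $H\ge L$ w.o.p. therefore yields

$$
w_i\le\frac{g_i^+}{\lambda_i}\,\mathbb EH+Cn^\delta\varepsilon^{-4/3}. \tag{11}
$$

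**Step 4: choosing the horizon.** If $i>b$, then $g_i^+=0$, and $H=T$ completes the proof.

Let $i\le b$. The length $L$ depends on traffic inside the block, so we must bound it using upstream information alone. The walk

$$
V(u)=\bar X_k(-u,0]-\varepsilon_iu
$$

is $\mathcal G$-measurable. Define $H$ as the largest $u\le T$ with $V(u)\ge\max_{u'\ge0}V(u')-\Delta'$, or as $0$ if there is none.

By (4), $V(u)$ differs from $X_i(-u,0]-u$ by $O_\prec(\sqrt{\ell T})$, uniformly in $u\le T$. By Lemma 3 and (5), both $L$ and the maximizer of $V$ are at most $T$ w.o.p. Lemma 4 says that $L$ maximizes $X_i(-u,0]-u$ up to $O_\prec(\Delta)$. Hence $V(L)\ge\max V-\Delta'$, and so $H\ge L$, w.o.p.

For $0<h\le\varepsilon_i/2$, the definition of $H$ gives

$$
hH\le\max_u\big(V(u)+hu\big)-\max_uV(u)+\Delta'.
$$

Taking expectations and applying Lemma 5 twice,

$$
\mathbb EH\le\frac{\sigma_k^2}{2\varepsilon_i(\varepsilon_i-h)}+\frac{C\Delta'}{h}.
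$$

Choose $h=\varepsilon_i\varepsilon^{1/6}/2$. We have $|\sigma_k^2-\sigma_i^2|\le C\ell$, and (3) gives $\varepsilon_{i-1}/\varepsilon_i=1+O(\sqrt\varepsilon)$. Thus

$$
\mathbb EH\le\frac{\sigma_i^2}{2\varepsilon_{i-1}\varepsilon_i}+\frac{C\varepsilon^{1/6}}{\varepsilon_i^2}+\frac{Cn^\delta\varepsilon^{-5/6}}{\varepsilon_i}.
$$

Insert this in (11). The first term gives $\widehat w_i$. Since $g_i/\lambda_i\le C\sqrt{\varepsilon_i}$ and $\varepsilon_i\ge\varepsilon$, the other two contribute $O(n^\delta\varepsilon^{-4/3})$. As $\delta$ is arbitrary, part (a) follows. ∎

### D. The matching lower bound: proof of Theorem 1(b)

Beyond $b$ we have $\widehat w_l=0$, so part (a) already bounds $|w_l-\widehat w_l|$. Let $(k,i]$ be the part of $\mathcal B$ at or before $b$. On this part,

$$
\lambda_l\widehat w_l=\frac{\sigma_l^2}{2}\left(\frac1{\varepsilon_l}-\frac1{\varepsilon_{l-1}}\right).
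$$

Since $\sigma_l^2$ varies by $O(\ell)$, the sum telescopes up to an error $O(\ell/\varepsilon)$. By (7) and $W_l\le W_{l-1}+Q_l$,

$$
\sum_{k<l\le i}\lambda_l\widehat w_l=\mathbb EW_i-\mathbb EW_k+O_\prec(\Delta)\le\sum_{k<l\le i}\lambda_lw_l+O_\prec(\Delta).
$$

Part (a) gives $\sum\lambda_l(w_l-\widehat w_l)^+\prec\ell\varepsilon^{-4/3}=\Delta$. The two bounds together give $\sum\lambda_l|w_l-\widehat w_l|\prec\Delta$. Finally, $\lambda_l\ge c/n$ for $l\le b$, and $n\Delta\le m\varepsilon^{-4/3}$. ∎

## V. Evaluation on Mesh NoCs

Consider an $n\times n$ mesh with $n\ge4$ even. Each core is an independent GGeo source with fixed $p_b$ and rate $\lambda=4(1-\varepsilon)/n$, where $1/n\le\varepsilon\le1/2$. Destinations are uniform over the mesh. Flits travel first along their column and then along their row.

Each output port has one unbounded FIFO queue, shared by new and turning flits. Flits going straight have priority over this queue. The mesh thus consists of $2n$ column lines and $2n$ row lines, each with bisection load $1-\varepsilon$. We treat two kinds of bursts, with $B=1/(1-p_b)$.

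**Table II. Variance parameters**

| Bursts | Destination drawn for | Columns, $\sigma_Y^2$ | Rows, $\sigma_X^2$ |
|---|---|---|---|
| Scattered | each flit | $B$ | $1$ |
| Directed | each burst | $2B-1$ | $2B-1$ |

**Theorem 2.** *Number the routers of any line of this mesh in the direction of travel. Put $v_i=1-2i/n$, and take $\sigma^2$ from Table II.*

*(a) Both parts of Theorem 1 hold with $\widehat w_i$ replaced by*

$$
\frac{\sigma^2\,v_i^+}{(\varepsilon+v_i^2)^2}. \tag{12}
$$

*(b) The largest mean wait on the line is*

$$
\max_iw_i=\frac{3\sqrt3}{16}\,\sigma^2\varepsilon^{-3/2}+O_\prec(\varepsilon^{-4/3}).
$$

*(c) The total wait of a flit, averaged over all flits in the mesh, is*

$$
\frac{\sigma_Y^2+\sigma_X^2}{4\varepsilon}+O_\prec(\varepsilon^{-2/3}).
$$

### A. The profile and the worst queue

Every line has $P_{jk}=1/n$, and so

$$
\lambda_i=\frac{\lambda(n-i)}{n},\qquad g_i=\frac{\lambda(n-2i+1)}{n},\qquad\varepsilon_i=\varepsilon+(1-\varepsilon)v_i^2 .
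$$

Thus (A2) and (A3) hold with $b=n/2$. The column lines satisfy (A1) with $Z=0$.

**Checking (A1) for a row:** Router $j$ of row $r$ receives the flits created in column $j$ for row $r$. These streams are i.i.d. in $j$ and independent of the destination columns. Regard a flit as generated at the time it would reach row $r$ without waiting. Generation is then i.i.d. over time. The number generated per slot is a sum of $n$ independent variables whose moments are $O(n^{-2})$, so its moments are $O(1/n)$.

The late flits are those waiting in the column for row $r$. Consider one direction of travel, and let $k=\min(r-1,\lfloor3n/4\rfloor)$. We count the late flits in two groups.

- Those from sources $j\le k$ are among the $W_k\prec1/\varepsilon$ flits waiting for link $k$. Given the movements up to that link, each of their packets goes to row $r$ independently with probability at most $4/n$.
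- At sources $j>3n/4$ we have $\varepsilon_j\ge c$. By Lemma 3, w.o.p. all flits waiting there arrived in the last $n^\delta/\varepsilon$ slots. The expected number of arrivals for row $r$ in this period is $O(n^\delta/(n\varepsilon))$.

Since $n\varepsilon\ge1$, the bound (14) and Lemma 1 give $Z\prec1$ and $\mathbb EZ\prec1/(n\varepsilon)$. So Theorem 1 applies to the rows as well.

**Computing the constants:** By (2), $\sigma_b^2=n(\beta+\operatorname{Var}N)/8$. We have $\beta=\lambda$ for scattered bursts and $\beta=\lambda(2B-1)$ for directed bursts. Up to $O(n^{-2})$, the variance of $N$ is $\lambda(2B-1)$ in a column and $\beta$ in a row. This gives Table II, with $\sigma_i^2=\sigma^2+O(\varepsilon+|v_i|)$.

For $i\le b$, we have $g_i/\lambda_i=2v_i/(1+v_i)+O(1/n)$. Substitution shows that (1) and (12) differ by $O(1/\varepsilon)$. For $i>b$ both vanish. This proves (a).

The function (12) has its maximum $(3\sqrt3/16)\sigma^2\varepsilon^{-3/2}$ at $v=\sqrt{\varepsilon/3}$. It varies by $O(\varepsilon^{-4/3})$ over $m$ routers. The pointwise bound in (a) gives the upper bound in (b). The block bound near the maximizer gives the lower bound. ∎

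### B. The network average

We show that each line holds $\sigma^2/(2\varepsilon)+O_\prec(\Delta)$ waiting flits on average. The total flit rate of the mesh is $4n(1-\varepsilon)$, so (c) then follows from Little's law.

**Before the bisection:** The set of flits waiting at router $j$ does not depend on which downstream destinations they have. Hence $\mathbb EW_i=\sum_{j\le i}\mathbb EQ_j\,(n-i)/(n-j)$. For $i\le b$, these coefficients are at least $1/2$. Therefore

$$
0\le\sum_{j\le b}\mathbb EQ_j-\mathbb EW_b\le\frac2n\sum_{j\le b}(b-j)\,\mathbb EQ_j\le\frac4n\sum_{i<b}\mathbb EW_i\prec\Delta .
$$

The last step uses (7) and $n^{-1}\sum_i\varepsilon_i^{-1}=O(\varepsilon^{-1/2})$. By (7) again, this half of the line holds $\sigma^2/(2\varepsilon)+O_\prec(\Delta)$ flits.

**After the bisection:** For bookkeeping, give each idle slot of link $b$ an independent dummy destination, uniform on $(b,n]$. Let $G_l(\tau)$ indicate that slot $\tau$ on link $b$ has real or dummy destination $l$. Given the movements up to link $b$, it has mean $2/n$, and different packets have independent destinations. By (14) and Lemma 2, $\bar G$ obeys the staircase bound (4) over the last $n^3$ slots, with a constant $\prec1$.

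If $Q_l(\tau)>0$, the routers in $(b,l]$ inject at least $\sum_{b<j\le l}G_j(\tau)$ flits into slot $\tau$. The backward path from link $n-1$ therefore gives

$$
\sum_{j>b}Q_j(0)\le(A-G)(S)
$$

for a staircase $S$ over the routers beyond $b$, with at most $L$ slots. Since $\lambda_j-2/n\le-4(j-b)/n^2$, a slot in which $S$ has width $d$ has drift at most $-2d^2/n^2$. Group the slots by dyadic width, exactly as in Lemma 4. This gives $(A-G)(S)\le O_\prec(\Delta)$. ∎

### C. Optimality of the error exponent

Formula (12) vanishes beyond the bisection. The next theorem therefore shows that neither part of Theorem 1 holds with an exponent below $4/3$.

**Theorem 3.** *Fix $\alpha\in(0,1]$ and $\eta>0$, and let $1/n\le\varepsilon\le n^{-\alpha}$. For scattered bursts and large $n$, each column line has $m$ consecutive queues beyond the bisection whose mean waits average at least $\varepsilon^{-4/3+\eta}$.*

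*Proof.* Fix a small $\theta\in(0,\eta/2)$. Put $x=\varepsilon^{2/3-\theta}$, $t=\lceil x^{-3}\rceil$ and $J=(-t,0]$. Let $I(\tau)$ indicate that link $b$ is idle. We first show that

$$
xI(J)\to0\quad\text{in probability.} \tag{13}
$$

Take an interval $J'$ made of $\lceil\varepsilon^{-2\theta}\rceil$ consecutive intervals of length $t$. Its length is $o(\varepsilon^{-2})$. The increments of the isolated queue at link $b$ are i.i.d., with mean $-\varepsilon$, variance tending to $B$ and bounded third moment. By Kingman's heavy-traffic theorem [19], $\varepsilon R_b$ converges to an exponential law of mean $B/2$. The input walk moves by $o(1/\varepsilon)$ in probability during $J'$. Hence the isolated queue never idles in $J'$, with probability tending to one.

On that event, $I(J')$ equals the change in $W_b-R_b$ across $J'$. By Lemma 4 and $\varepsilon\le n^{-\alpha}$, this is at most $\varepsilon^{-2/3-\theta/2}$ w.o.p. So at most a fraction $\varepsilon^{\theta/4}$ of the subintervals contain more than $\varepsilon^{\theta/4}/x$ idle slots. Stationarity gives (13).

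Let $d$ be the least multiple of $m$ that is at least $nx$. Let $A^\circ$ count the flits that arrive during $J$ at routers in $(b,b+d]$ and have destinations beyond $b+d$. Put $G^\circ=\sum_{b<l\le b+d}G_l(J)$. A flit counted by $A^\circ$ can use only a slot that was idle on link $b$ or whose flit on that link exits in $(b,b+d]$. Each slot takes at most one such flit. Hence

$$
\sum_{b<l\le b+d}Q_l(0)\ge A^\circ-G^\circ-I(J).
$$

The variable $G^\circ$ is binomial with parameters $t$ and $2d/n$, and is independent of $A^\circ$. Both have standard deviation of order $\sqrt{tx}$, which is of order $1/x$. Their means differ by $O(tx^2)=O(1/x)$. Apply Chebyshev's inequality to $A^\circ$ and the central limit theorem to $G^\circ$. This shows that $A^\circ-G^\circ\ge2/x$ with probability bounded away from zero.

By (13), these $d$ queues have total mean backlog at least $c/x$. Each has entry rate at most $2/n$, so their mean waits average at least $c/x^2=c\,\varepsilon^{-4/3+2\theta}$. One of the $d/m$ blocks has at least this average. ∎

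### D. Comparison with the basic priority model

Let $1/n\le\varepsilon\le n^{-\alpha}$. Suppose the continuing flits at a router are treated as fresh high-priority arrivals. Cobham's formula then predicts a wait of order $\varepsilon^{-2}$ at the bisection, and a network average of order $\varepsilon^{-3/2}$.

By Theorem 2, the true wait at the bisection is at most $\varepsilon^{-4/3-o(1)}$, and the true average has order $\varepsilon^{-1}$. The worst queue lies $(1+o(1))\,n\sqrt{\varepsilon/12}$ hops before the bisection. Its mirror image after the bisection has the same link load, but its wait is smaller by a factor of at least $\varepsilon^{-1/6+o(1)}$. Link load and source burstiness alone therefore do not determine the wait, even within a constant factor.

## VI. Conclusion

We derived the waiting-time profile of large priority-aware lines and meshes near saturation, with an optimal error exponent. To leading order, exits enter the classical priority formula through the single factor $(1-\nu_i/\lambda_i)^+$.

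The lower bound is proved on average over short blocks, and we have not proved it at each individual queue. The model excludes finite buffers and queues shared between output ports, which [1] calls contention at low priority. Uniformly loaded rings have no single bottleneck and are also excluded. The results are asymptotic and do not assess the accuracy reported in [1] for small networks.

## Appendix A

**Selection bound:** Rosenthal's inequality [20] states that independent centered variables satisfy, for $p\ge2$,

$$
\Big\|\sum Y_j\Big\|_p\le C_p\Big[\Big(\sum\mathbb EY_j^2\Big)^{1/2}+\Big(\sum\mathbb E|Y_j|^p\Big)^{1/p}\Big].
$$

Take a fixed set of $K$ flits, with at most $\kappa$ from any packet. Select packets independently with probabilities at most $\pi$. By Rosenthal's inequality, the number $Y$ of selected flits satisfies

$$
\|\bar Y\|_p\le C_p\,\kappa\,(1+\sqrt{\pi K}). \tag{14}
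$$

We apply (14) conditionally, so we need a bound on $\kappa$. Among flits arriving at a router in $(s,s+t]$, a packet contributes at most $Z(s)$ flits if it was generated by slot $s$. Otherwise it contributes at most the largest number of flits generated in one slot of the interval. Hence $\|\kappa\|_p\le C_{p,\eta}(nt)^\eta$, also after maximizing over routers. By Lemma 3, all flits that wait or are sent during $[-n^3,0]$ arrived after slot $-2n^3$ w.o.p. So $\kappa\prec1$ wherever Sections IV and V use (14).

**Proof of Lemma 1:** In this proof, read $\prec$ with $(nt)^\eta$ in place of $n^\eta$. The number of flits that a stream delivers in the interval equals the number generated minus the change in $Z$. By (A1) and Rosenthal's inequality, it is $\lambda t+O_\prec(1+\sqrt{\lambda t})$.

Let $Y_j$ count the selected flits at router $j$. Then (14) gives $\bar Y_j\prec1+\sqrt{\mathbb EY_j}$. If $\mathbb EY_j\ge1$, it follows that $\operatorname{Var}Y_j\prec\mathbb EY_j$. Otherwise $0\le Y_j\prec1$, and truncation at $(nt)^\eta$ gives $\mathbb EY_j^2\prec\mathbb EY_j+1/n$.

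The $Y_j$ are independent, so Rosenthal's inequality yields

$$
\|\bar Y\|_p\le C_{p,\eta}(nt)^\eta n^{1/p}\big(1+\sqrt{\mathbb EY}\big).
$$

Norms increase with $p$, so the factor $n^{1/p}$ is absorbed by taking $p$ large. ∎

**Proof of Lemma 2:** Take the middle router $l$ of the box, and let $J$ be the set of slots in which $S$ contains $l$. Remove from $S$ the sub-box formed by $J$ and the routers up to $l$. What remains is two staircases, in boxes of at most half the width with disjoint slot intervals. Repeat the operation on each of them.

After $r$ rounds there are at most $2^r$ boxes, of total weight at most $2^{-r}\mu$. By Cauchy–Schwarz, the sub-boxes removed in the next round contribute at most $M(2^r+\sqrt\mu)$. Stop at the first $r$ with $2^r\ge\sqrt\mu$.

For each remaining box $K$, nonnegativity gives $|(Y-y)(S\cap K)|\le|(Y-y)(K)|+\mu_K$. These boxes contribute at most $M(2^r+\sqrt\mu)+\sqrt\mu$. There are $O(\log(2+\mu))$ rounds, which proves the lemma. ∎

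## Appendix B

**Proof of Lemma 5:** First replace $X_k$ by the i.i.d. sequence $X_k'$, and call the maximum $R$. We follow Kingman's moment argument. The variable $R$ has finite moments and the same law as $(R+Y-a)^+$, where $Y\ge-1$ is an independent copy of $\bar X'_k(0)$.

Put $U=(R+Y-a)^-$, so that $0\le U\le2$. Equating first and second moments gives

$$
\mathbb EU=a,\qquad 2a\,\mathbb ER=\sigma_k^2+a^2-\mathbb EU^2 .
$$

Since $a^2\le\mathbb EU^2\le2a$, we get $|\mathbb ER-\sigma_k^2/(2a)|\le1$.

For fixed $u$, the difference $(X_k-X'_k)(-u,0]$ is a sum of independent centered terms, one for each source $j$. Each is bounded in absolute value by $Z_j(-u)+Z_j(0)$. By (A1), it is $\prec1$ and has variance $\prec1/(n\varepsilon)$. Rosenthal's inequality shows that the difference is $\prec\varepsilon^{-1/2}$, and the same holds for its maximum over $u\le n^3$.

By (5), which also applies to $X'$, both maximizers are at most $n^3$ w.o.p., and both maxima are $\prec1/\varepsilon$. The two expected maxima therefore differ by $O_\prec(\varepsilon^{-1/2})$. ∎

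## References

[1] S. K. Mandal, R. Ayoub, M. Kishinevsky, M. M. Islam and U. Y. Ogras, "Analytical performance modeling of NoCs under priority arbitration and bursty traffic," arXiv:2007.13951, 2020.

[2] S. K. Mandal, R. Ayoub, M. Kishinevsky and U. Y. Ogras, "Analytical performance models for NoCs with multiple priority traffic classes," *ACM Trans. Embedded Comput. Syst.*, 2019.

[3] A. E. Kiasari, Z. Lu and A. Jantsch, "An analytical latency model for networks-on-chip," *IEEE Trans. VLSI Syst.*, 2013.

[4] A. Cobham, "Priority assignment in waiting line problems," *Oper. Res.*, 1954.

[5] T. Takine, "Mean waiting times in discrete-time priority queues with geometrically distributed idle periods," arXiv:2604.23572, 2026.

[6] E. Modiano, J. E. Wieselthier and A. Ephremides, "A simple analysis of average queueing delay in tree networks," *IEEE Trans. Inf. Theory*, 1996.

[7] M. Harchol and P. E. Black, "Queueing theory analysis of greedy routing on square arrays," Tech. Rep. UCB/CSD-93-746, 1993.

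[8] M. Mitzenmacher, "Bounds on the greedy routing algorithm for array networks," *J. Comput. Syst. Sci.*, 1996.

[9] N. Kahale and T. Leighton, "Greedy dynamic routing on arrays," *J. Algorithms*, 1998.

[10] E. G. Coffman, Jr., N. Kahale and F. T. Leighton, "Processor-ring communication: A tight asymptotic bound on packet waiting times," *SIAM J. Comput.*, 1998.

[11] W. F. Bradley, *Running in Circles: Packet Routing on Ring Networks*, Ph.D. thesis, MIT, 2002; arXiv:1402.2963.

[12] J. Storm, W. Kager, M. Mandjes and S. Borst, "Stability of a stochastic ring network," arXiv:2206.07006, 2022.

[13] P. W. Glynn and W. Whitt, "Departures from many queues in series," *Ann. Appl. Probab.*, 1991.

[14] M. A. Bender, B. C. Kuszmaul and W. Kuszmaul, "Linear probing revisited: Tombstones mark the demise of primary clustering," *Proc. FOCS*, 2021.

[15] T. Leighton and P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica*, 1989.

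[16] M. Braverman and W. Kuszmaul, "Tight analyses of ordered and unordered linear probing," arXiv:2501.11582, 2025.

[17] R. M. Karp, M. Luby and A. Marchetti-Spaccamela, "A probabilistic analysis of multidimensional bin packing problems," *Proc. STOC*, 1984.

[18] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, 1962.

[19] J. F. C. Kingman, "On queues in heavy traffic," *J. Roy. Statist. Soc. B*, 1962.

[20] H. P. Rosenthal, "On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables," *Israel J. Math.*, 1970.
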